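# Superlinear Convergence of the Subgradient Method with Volume-Preserving Rank-Two Correction of Metric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxation subgradient method with rank-two correction dilates the space with a coefficient $\alpha\ge1$ along the gradient difference and contracts it with a coefficient $0<\beta\le1$ along a second direction. Its known convergence estimates are linear, deteriorate with the dimension $n$, and give nothing when $\alpha\beta=1$. We study the method with exact one-dimensional search on strongly convex functions with a Lipschitz gradient. If $\alpha\beta=1$ and $\alpha>1$, it converges from any initial point and any positive definite initial matrix. The convergence is Q-superlinear when the Hessian is Hölder continuous at the minimum point, although the secant equation fails at every iteration. Among constant parameters, this choice is the only one with that property for $n\ge3$: whenever $\alpha\beta\ne1$, there is a quadratic function on which the convergence is exactly linear. For the volume-preserving method on quadratic functions, we obtain an explicit estimate of the form $(\mathrm{const}/k)^k$. Without second derivatives, its asymptotic convergence factor is $O((\kappa_V-1)^2)$, uniformly in $n$, when the condition number $\kappa_V$ in a suitable linear coordinate system is close to one. We also find the exact logarithmic rate on quadratic functions of two variables, where every method of the family with constant $\alpha>\beta$, including Shor's r-algorithm, is superlinear.

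**Keywords:** minimization; subgradient method; space dilation; superlinear convergence

**MSC:** 90C53

## 1. Introduction

Let $f(x)$, $x\in R^n$, be a smooth strongly convex function to be minimized. When its level surfaces are strongly elongated, methods that change the space metric are used. The best understood are the quasi-Newton methods. Their superlinear convergence with exact one-dimensional search was established in [1,2], and a general analysis through the trace and determinant of the metric matrix was given in [3]. Explicit superlinear estimates were obtained in [4,5]. These results rest on the secant equation.

Space dilation methods were designed for non-smooth problems and do not use the secant equation. Shor's r-algorithm dilates the space along the difference of successive subgradients [6]. Its limiting version, with an infinite dilation coefficient and restarts, is a conjugate direction method [6]. For a finite coefficient, Burke, Lewis and Overton [7] proved linear convergence on quadratic functions of two variables. The Shor and BFGS updates were compared as rescaling procedures in [8].

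The relaxation subgradient method (RSM) of [9,10] adds a second correction. Besides the dilation with coefficient $\alpha$, it contracts the space with coefficient $\beta$ along the shortest vector, in the current metric, of the segment joining two successive subgradients. Its convergence rate on smooth functions was studied in [11] and by Tovbis, Krutikov and Kazakovtsev [12]. Let $\kappa_V$ be the ratio of the Lipschitz and strong convexity constants in the best linear coordinate system. For constant parameters, the estimate in [12] is linear, with an exponent per iteration of order

$$
\frac{\ln(\alpha^2\beta^2)}{n\,\kappa_V^2\,(\alpha^2-1)}. \tag{1}
$$

The dependence on $\kappa_V$, rather than on the original condition number, is called there the Newtonian property. However, the convergence factor $1-\kappa_V^{-2}$ obtained in [12] for Newton's method vanishes at $\kappa_V=1$, while the factor given by (1) remains close to one. Moreover, the second correction only worsens (1), and the exponent vanishes at $\alpha\beta=1$.

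We ask whether some choice of finite coefficients gives RSM the local behavior of a Newton-type method, that is, superlinear convergence. The answer is the volume-preserving choice $\alpha\beta=1$. All our results assume exact one-dimensional search and a strongly convex function with a Lipschitz gradient.

1. For $\alpha=1/\beta>1$, the method converges globally. It converges Q-superlinearly if the Hessian is Hölder continuous at the minimum point. The same holds for variable coefficients that satisfy $\alpha_{k+1}\beta_k=1$ and stay in a compact subinterval $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ of $(1,\infty)$ (Theorem 1).
2. For constant $\alpha=1/\beta>1$ and $\kappa_V$ close to one, the asymptotic convergence factor is $O((\kappa_V-1)^2)$ and does not depend on $n$. On quadratic functions, the estimate is explicit and superlinear (Theorem 2 and Corollary 1).
3. For constant coefficients with $\alpha\beta\neq1$ and $n\ge3$, superlinear convergence fails on some quadratic function (Theorem 3).
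4. On quadratic functions of two variables, for any constant $\alpha>\beta$, the method either stops after one iteration or satisfies $(f_k-f^*)^{1/k^2}\to\beta^2/\alpha^2$ (Theorem 4). For $\beta=1$, this sharpens the convergence theorem of [7].

We know of no earlier proof of superlinear convergence for this family with bounded coefficients. The use of traces and determinants follows [1,3,12], and the last step in the proof of Theorem 2 follows [4]. The new ingredient is an auxiliary matrix that gives the same descent direction as the metric matrix. Under the volume-preserving correction, its determinant is constant and, on quadratic functions, its trace decreases in the coordinates where the Hessian is the identity.

Section 2 describes the method and the auxiliary matrix. Superlinear convergence is proved in Section 3, and explicit estimates are derived in Section 4. Section 5 treats the remaining parameter values on quadratic functions. Conclusions are drawn in Section 6.

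## 2. Subgradient Minimization Method and the Auxiliary Matrix

Let $x^*$ be the minimum point. We write $f^*=f(x^*)$, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\Delta_k=f_k-f^*$. The trace of a matrix is denoted by $\mathrm{Sp}$.

**Condition 1.** *The function $f$ is differentiable and strongly convex on $R^n$ with constant $\rho>0$, and its gradient is Lipschitz with constant $L$.*

Put $\kappa=L/\rho$. Condition 1 implies the standard inequalities [13]

$$
2\rho\Delta_k\le\|g_k\|^2\le2L\Delta_k,\qquad \rho\|x_k-x^*\|^2\le2\Delta_k\le L\|x_k-x^*\|^2. \tag{2}
$$

The following is Algorithm 2 of [12] with the choice of coefficients left open. The case $\beta_k=1$ is the r-algorithm.

> **Algorithm 1.** RSM with rank-two correction
>
> 1. Choose $x_0$ and a symmetric matrix $H_0\succ0$. Set $k=0$. Stop if $g_0=0$.
> 2. Compute $x_{k+1}=x_k-\gamma_kH_kg_k$, where $\gamma_k=\arg\min_\gamma f(x_k-\gamma H_kg_k)$. Stop if $g_{k+1}=0$.
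> 3. Compute
> $$y_k=g_k-g_{k+1},\qquad t_k=-\frac{\langle y_k,H_kg_{k+1}\rangle}{\langle y_k,H_ky_k\rangle},\qquad p_k=g_{k+1}+t_ky_k.$$
> 4. With coefficients $\alpha_k\ge1\ge\beta_k>0$, set
> $$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_ky_ky_k^TH_k}{\langle y_k,H_ky_k\rangle}-\Big(1-\frac1{\beta_k^2}\Big)\frac{H_kp_kp_k^TH_k}{\langle p_k,H_kp_k\rangle}.$$
> 5. Increase $k$ by one and return to Step 2.

If the algorithm stops, it has found $x^*$. Unless stated otherwise, we consider infinite runs.

Two invariance properties follow by substitution. First, under a non-singular change of variables $\hat x=Vx$ with $\hat H_0=VH_0V^T$, we have $\hat x_k=Vx_k$ and $\hat H_k=VH_kV^T$ (see [12], Theorem 6). Second, multiplying $H_0$ by a positive number multiplies every $H_k$ by that number and leaves the points $x_k$ unchanged.

Denote $A_k=H_k^{-1}$, $s_k=x_k-x_{k+1}$ and

$$
a_k=\langle g_k,H_kg_k\rangle,\qquad r_k=\frac{\langle g_{k+1},H_kg_{k+1}\rangle}{a_k},\qquad \sigma_k=(1-t_k)\alpha_k^2+t_k\beta_k^2 .
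$$

The exact search gives $\langle g_{k+1},H_kg_k\rangle=0$. Therefore,

$$
t_k=\frac{r_k}{1+r_k},\quad \langle y_k,H_ky_k\rangle=\frac{a_k}{1-t_k},\quad \langle p_k,H_kp_k\rangle=t_ka_k,\quad \langle y_k,H_kp_k\rangle=0. \tag{3}
$$

In particular, $H_{k+1}y_k=\alpha_k^{-2}H_ky_k$. This vector is not collinear with $s_k$, so the secant equation fails even up to a scalar factor.

In calculations involving one iteration, we drop the index $k$ and replace $k+1$ by a plus sign.

**Lemma 1.** *Let*

$$
C_k=A_k-\frac{g_kg_k^T}{a_k}-\frac{g_{k+1}g_{k+1}^T}{r_ka_k},\qquad h_k=y_k+\frac{\beta_k^2}{\sigma_k}g_{k+1}.
$$

*Then $C_k\succeq0$, $C_ks_k=0$, $H_{k+1}\succ0$, $\det A_{k+1}=\alpha_k^2\beta_k^2\det A_k$, and*

$$
A_{k+1}=C_k+\frac{\sigma_k}{a_k}h_kh_k^T+\frac{g_{k+1}g_{k+1}^T}{a_{k+1}},\qquad a_{k+1}=\frac{\sigma_kr_k}{\alpha_k^2\beta_k^2}\,a_k. \tag{4}
$$

**Proof of Lemma 1.** The vectors $H^{1/2}g$ and $H^{1/2}g_+$ are orthogonal, and $H^{1/2}CH^{1/2}$ is the orthogonal projector onto the complement of their span. Hence $C\succeq0$ and $Cs=0$.

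By (3), $H^{1/2}y$ and $H^{1/2}p$ form another orthogonal basis of the same plane. They are eigenvectors of $H^{-1/2}H_+H^{-1/2}$ with eigenvalues $\alpha^{-2}$ and $\beta^{-2}$, and all other eigenvalues equal one. This proves $H_+\succ0$, the determinant formula, and

$$
a(A_+-C)=\alpha^2(1-t)yy^T+\frac{\beta^2}{t}pp^T=\sigma yy^T+\beta^2(yg_+^T+g_+y^T)+\frac{\beta^2}{t}g_+g_+^T .
$$

Since $\beta^2/t-\beta^4/\sigma=\alpha^2\beta^2/(\sigma r)$, the right side equals $\sigma hh^T+\alpha^2\beta^2g_+g_+^T/(\sigma r)$. Finally, $g_+=p-ty$ gives

$$
a_+=\frac{ta}{\beta^2}+\frac{t^2a}{(1-t)\alpha^2}=\frac{\sigma ra}{\alpha^2\beta^2}.
$$

The last two relations yield (4). □

The vector $h_k$ is a convex combination of $y_k$ and $g_k$, as in Powell's damping of the BFGS update [14].

The following observation motivates the next definition. If the convergence is fast, both $p_k$ and $y_{k+1}$ are close to $g_{k+1}$. The contraction at iteration $k$ and the dilation at iteration $k+1$ then act in almost the same direction, and they can cancel. We therefore apply the next dilation in advance, along the gradient:

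$$
B_k=A_k+(\alpha_k^2-1)\frac{g_kg_k^T}{a_k}. \tag{5}
$$

Directly from (5),

$$
B_k^{-1}g_k=\alpha_k^{-2}H_kg_k,\qquad \frac{g_kg_k^T}{a_k}\preceq A_k\preceq B_k\preceq\alpha_k^2A_k,\qquad \det B_k=\alpha_k^2\det A_k. \tag{6}
$$

**Lemma 2.** *Let $\alpha_{k+1}\beta_k=1$, and let $Z$ be the matrix with columns $y_k$, $g_{k+1}$. Then $\det B_{k+1}=\det B_k$ and*

$$
B_k=C+\frac1aZKZ^T,\qquad B_{k+1}=C+\frac1aZK'Z^T,
$$

*where $\det K=\det K'=\alpha^2/r$ and*

$$
K=\begin{pmatrix}\alpha^2&\alpha^2\\ \alpha^2&\alpha^2+1/r\end{pmatrix},\qquad
K-K'=\begin{pmatrix}(\alpha^2-\beta^2)t&\alpha^2-\beta^2\\ \alpha^2-\beta^2&\alpha^2-1+\beta^2(1-\beta^2)/\sigma\end{pmatrix}. \tag{7}
$$

**Proof of Lemma 2.** By Lemma 1 and (6), $\det B_{k+1}=\alpha_{k+1}^2\beta_k^2\det B_k=\det B_k$. The form of $K$ follows from $a(B_k-C)=\alpha^2gg^T+g_+g_+^T/r$ and $g=y+g_+$. By (4) and (5),

$$
a(B_{k+1}-C)=\sigma hh^T+\frac{\alpha^2}{\sigma r}g_+g_+^T,\qquad\text{so}\qquad K'=\begin{pmatrix}\sigma&\beta^2\\ \beta^2&(\beta^4+\alpha^2/r)/\sigma\end{pmatrix}.
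$$

Both determinants equal $\alpha^2/r$. To obtain $K-K'$, use $\alpha^2-\sigma=(\alpha^2-\beta^2)t$ and $(\alpha^2-\sigma)/r=\sigma-\beta^2$. □

For $f(x)=\|x\|^2/2$, the columns of $Z$ are orthogonal, so (7) shows that $\mathrm{Sp}\,B_k$ decreases. For a general function, we measure the deviation from this case by the angle between $y_k$ and $s_k$. Write

$$
y_k=u_k+w_k,\qquad u_k\parallel s_k,\qquad w_k\perp s_k,\qquad \varepsilon_k=\|w_k\|^2/\|u_k\|^2 .
$$

Here $u_k\neq0$, because $\langle y_k,s_k\rangle=\langle g_k,s_k\rangle>0$.

**Lemma 3.** *Under Condition 1, $\langle u_k,g_{k+1}\rangle=0$ and $\|u_k\|^2\le2L(\Delta_k-\Delta_{k+1})$. Suppose also that $x_k,x_{k+1}$ lie in an open convex set $U$ on which $f$ has strong convexity constant $\rho_U$ and gradient Lipschitz constant $L_U$. Then*

$$
\varepsilon_k\le\frac{(\kappa_U-1)^2}{4\kappa_U},\qquad \kappa_U=L_U/\rho_U. \tag{8}
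$$

**Proof of Lemma 3.** The exact search gives $g_+\perp s$. Thus $\|u\|=\langle g,s\rangle/\|s\|$ is the rate of decrease of $f$ at $x_k$ along the search line. A step of length $\|u\|/L$ along this line reduces $f$ by at least $\|u\|^2/(2L)$, which proves the first inequality.

If $f$ is twice continuously differentiable, then $y=Js$, where the averaged Hessian $J$ satisfies $(J-\rho_UI)(L_UI-J)\succeq0$. Hence

$$
(\rho_U+L_U)\langle y,s\rangle\ge\|y\|^2+\rho_UL_U\|s\|^2\ge2\sqrt{\rho_UL_U}\,\|y\|\|s\|.
$$

The general case follows by mollifying $f$ near the segment $[x_k,x_{k+1}]$ and passing to the limit. This bound on the cosine of the angle is equivalent to (8). □

## 3. Superlinear Convergence of the Method with Volume-Preserving Correction

**Condition 2.** *In a neighborhood of $x^*$, the function $f$ is twice continuously differentiable and $\|\nabla^2f(x)-\nabla^2f(x^*)\|\le M\|x-x^*\|^\nu$ for some $M\ge0$ and $0<\nu\le1$.*

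**Theorem 1.** *Let $f$ satisfy Condition 1, and let the coefficients of Algorithm 1 satisfy*

$$
\alpha_{k+1}\beta_k=1,\qquad 1<\alpha_{\min}\le\alpha_k\le\alpha_{\max}<\infty,\qquad k=0,1,\dots \tag{9}
$$

*Then $x_k\to x^*$ for any $x_0$ and any $H_0\succ0$. If Condition 2 also holds, the matrices $H_k$ and $H_k^{-1}$ are bounded and*

$$
\sum_{k=0}^\infty\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty. \tag{10}
$$

*In particular, the convergence is Q-superlinear.*

**Proof of Theorem 1.** Put $T_k=\mathrm{Sp}\,B_k$, $c_1=(\alpha_{\min}^2-1)/2$ and $c_2=\alpha_{\max}^4/c_1$. Take traces in Lemma 2 and use $\langle y,g_+\rangle=\langle w,g_+\rangle$:

$$
a_k(T_k-T_{k+1})\ge2c_1\|g_{k+1}\|^2-2\alpha_{\max}^2\|w_k\|\|g_{k+1}\|\ge c_1\|g_{k+1}\|^2-c_2\|w_k\|^2 .
$$

By (6), $\|g_k\|^2/a_k\le T_k$. Together with (2) and Lemma 3, this gives

$$
\frac{\|w_k\|^2}{a_k}\le\varepsilon_k\frac{\|u_k\|^2}{\|g_k\|^2}T_k\le\kappa\varepsilon_k\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}T_k .
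$$

Consequently,

$$
T_{k+1}\le(1+\eta_k)T_k-c_1\frac{\|g_{k+1}\|^2}{a_k},\qquad \eta_k=c_2\kappa\varepsilon_k\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}. \tag{11}
$$

Suppose that $\sum\eta_k<\infty$. Then (11) shows that $T_k\le\bar T$ for some $\bar T$, and summation gives $\sum\|g_{k+1}\|^2/a_k<\infty$. Since $\det B_k$ is constant, all eigenvalues of $B_k$ lie between $\det B_0/\bar T^{\,n-1}$ and $\bar T$. By (6), $H_k$ and $H_k^{-1}$ are bounded, so $a_k=O(\|g_k\|^2)$. We have proved the implication

$$
\sum\eta_k<\infty\quad\Longrightarrow\quad\sum\frac{\|g_{k+1}\|^2}{\|g_k\|^2}<\infty. \tag{12}
$$

The sequence $\Delta_k$ decreases. If its limit were positive, then $\sum\eta_k<\infty$, since $\varepsilon_k$ is bounded by (8) with $U=R^n$. Then (12) would give $g_k\to0$, contradicting (2). Hence $\Delta_k\to0$ and $x_k\to x^*$.

Now assume Condition 2. The hypotheses and conclusions are preserved by linear changes of variables, so we may take $\nabla^2f(x^*)=I$. By (2), for all large $k$,

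$$
\|y_k-s_k\|\le M(2\Delta_k/\rho)^{\nu/2}\|s_k\|.
$$

Since $\|w_k\|\le\|y_k-s_k\|$ and $\|u_k\|\ge\|s_k\|-\|y_k-s_k\|$, we obtain $\varepsilon_k=O(\Delta_k^\nu)$. Furthermore,

$$
\sum_k\Delta_k^{\nu-1}(\Delta_k-\Delta_{k+1})\le\int_0^{\Delta_0}\xi^{\nu-1}\,d\xi<\infty .
$$

Thus $\sum\eta_k<\infty$. The matrices are therefore bounded, and (10) follows from (12) and (2). □

Condition (9) covers every constant pair $\alpha=1/\beta>1$. It also allows $\beta_k$ to be chosen by any adaptive rule with values in a compact subinterval of $(0,1)$, provided the next dilation coefficient is $1/\beta_k$. Since $x_0$ and $H_0$ are arbitrary, rule (9) may be switched on after any finite number of iterations with other coefficients.

## 4. On the Convergence Rate without Assumptions on Second Derivatives

In this section, the coefficients are constant and $\alpha=1/\beta>1$. Put $\omega=\alpha^2$ and $c=(1-1/\omega)/3$. After rescaling $H_0$, we may assume $\det B_k=1$ for all $k$. In place of the trace, we use

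$$
\psi_k=\frac12\sum_{i=1}^n\ln^2\lambda_i(B_k),
$$

where $\lambda_i(B_k)$ are the eigenvalues of $B_k$. The change of this quantity can be bounded independently of the dimension and of the conditioning of $B_k$.

**Lemma 4.** *If $\varepsilon_k\le1/32$, then*

$$
\psi_{k+1}\le\psi_k-c\ln(1+r_k)+140\,c\,\alpha\,\varepsilon_k. \tag{13}
$$

**Proof of Lemma 4.** For $\lambda>0$ and $Y\to\infty$,

$$
\int_0^Y\ln\Big(1+\frac\xi\lambda\Big)\frac{d\xi}{\xi}=\frac12\ln^2\frac Y\lambda+\frac{\pi^2}6+o(1).
$$

Sum this over the eigenvalues. As both determinants equal one, we obtain

$$
\psi_{k+1}-\psi_k=\int_0^\infty\ln\frac{\det(B_{k+1}+\xi I)}{\det(B_k+\xi I)}\,\frac{d\xi}{\xi}. \tag{14}
$$

Fix $\xi>0$, and let $N=\xi(C+\xi I)^{-1}$. By Lemma 1, $0\prec N\preceq I$ and $Nu=u$. Since $u$ is orthogonal to $w$ and $g_+$,

$$
\Gamma:=\frac{Z^TNZ}{\|u\|^2}=\begin{pmatrix}1+W&X\\X&G\end{pmatrix},
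$$

where

$$
W=\frac{\langle w,Nw\rangle}{\|u\|^2},\qquad X=\frac{\langle w,Ng_+\rangle}{\|u\|^2},\qquad G=\frac{\langle g_+,Ng_+\rangle}{\|u\|^2}.
$$

Here $0\le W\le\varepsilon$, $G>0$ and $X^2\le WG$.

Put $\zeta=a\xi/\|u\|^2$, so that $d\zeta/\zeta=d\xi/\xi$. By Lemma 2,

$$
\det(B_k+\xi I)=\det(C+\xi I)\det(I_2+K\Gamma/\zeta),
$$

and the same formula holds for $B_{k+1}$ with $K'$. Thus the ratio in (14) equals $D'/D$, where

$$
D=\zeta+\mathrm{Sp}(K\Gamma)+\frac{\det K\det\Gamma}{\zeta}=\zeta+\omega(1+W+2X+G)+\frac Gr+\frac{\omega\det\Gamma}{r\zeta}
$$

and $D'$ is defined in the same way with $K'$. We have $G\le\det\Gamma\le(1+\varepsilon)G$ and

$$
1\le1+W+2X+G\le(1+\sqrt\varepsilon+\varepsilon)(1+G)\le\tfrac32(1+G).
$$

It follows that

$$
(\zeta+\omega)\Big(1+\frac G{r\zeta}\Big)\le D\le\frac32(\zeta+\omega)\Big(1+G+\frac G{r\zeta}\Big). \tag{15}
$$

Since $\det K=\det K'$ and $\omega-1\le\omega-1/\omega\le2(\omega-1)$, formula (7) gives

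$$
D-D'=\mathrm{Sp}\big((K-K')\Gamma\big)\ge(\omega-1)\big(t+G-4\sqrt{\varepsilon G}\big). \tag{16}
$$

We use $\ln(D'/D)\le(D'-D)/D$ in two cases. The choice of case does not depend on $\xi$.

*Case 1: $t\ge16\varepsilon$.* Then $4\sqrt{\varepsilon G}\le(t+G)/2$, so $D-D'\ge(\omega-1)(t+G)/2$. Also, $\zeta+\omega\le\omega(1+\zeta)$ and

$$
1+G+\frac G{r\zeta}\le(t+G)\Big(\frac1t+\frac1{r\zeta}\Big)=(t+G)\frac{1+(1+r)\zeta}{r\zeta}.
$$

The upper bound in (15) now yields

$$
\psi_{k+1}-\psi_k\le-c\int_0^\infty\frac{r\,d\zeta}{(1+\zeta)(1+(1+r)\zeta)}=-c\ln(1+r).
$$

*Case 2: $t<16\varepsilon$.* Then $t<1/2$ and $r\le32\varepsilon$. By (16), $D'-D\le4(\omega-1)\sqrt{\varepsilon G}$. By (15), $D\ge2(\zeta+\omega)\sqrt{G/(r\zeta)}$. Therefore,

$$
\psi_{k+1}-\psi_k\le2(\omega-1)\sqrt{\varepsilon r}\int_0^\infty\frac{d\zeta}{\sqrt\zeta\,(\zeta+\omega)}=6\pi c\alpha\sqrt{\varepsilon r}\le108\,c\alpha\varepsilon .
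$$

Since $\ln(1+r)\le32\varepsilon\le32\alpha\varepsilon$, inequality (13) holds in this case as well. □

For any non-singular matrix $V$, let $\kappa_V$ be the ratio of the gradient Lipschitz constant to the strong convexity constant of $f(V^{-1}\hat x)$. The algorithm does not need to know $V$.

**Theorem 2.** *Let $f$ satisfy Condition 1, let $\alpha=1/\beta>1$ be constant, and suppose that $\kappa_V\le7/5$ for some $V$. Let $\mu$ be the condition number of $VH_0V^T$, and put*

$$
S=\frac{3n\ln^2(\alpha^2\mu)}{8(1-\alpha^{-2})},\qquad S_k=S+35\alpha(\kappa_V-1)^2k .
$$

*Then, for all $k\ge1$,*

$$
f_k-f^*\le\kappa_V\,e^{2\sqrt{S_k}}\Big[\alpha^2\big(e^{S_k/k}-1\big)\Big]^k(f_0-f^*). \tag{17}
$$

**Proof of Theorem 2.** We work in the coordinates $\hat x=Vx$. By (8), $\varepsilon_j\le1/35$ and $\varepsilon_j\le(\kappa_V-1)^2/4$.

By (6), the numbers $\ln\lambda_i(B_0)$ lie in an interval of length $\ln(\alpha^2\mu)$. Their mean is zero, so their mean square is at most a quarter of the squared length. Hence $\psi_0\le cS$. Summing (13), we find

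$$
\psi_k+c\sum_{j<k}\ln(1+r_j)\le cS_k. \tag{18}
$$

Since $2c<1$, the eigenvalues of $B_0$ and $B_k$ lie in $[e^{-\sqrt{S_k}},e^{\sqrt{S_k}}]$. By (6), $\langle g_j,B_j^{-1}g_j\rangle=a_j/\alpha^2$. By (4), $a_{j+1}=\sigma_jr_ja_j\le\alpha^2r_ja_j$. Thus,

$$
\frac{\|g_k\|^2}{\|g_0\|^2}\le e^{2\sqrt{S_k}}\,\frac{a_k}{a_0}\le e^{2\sqrt{S_k}}\,\alpha^{2k}\prod_{j<k}r_j .
$$

As in [4], the convexity of $\ln(1+e^x)$ and (18) give $\prod_{j<k}r_j\le(e^{S_k/k}-1)^k$. Applying (2) completes the proof. □

For the asymptotic rate, only the behavior near the minimum matters. Let $\kappa_*$ be the infimum of the ratios $\kappa_U$ from Lemma 3 over all linear coordinate systems and all open convex neighborhoods $U$ of the minimum point.

**Corollary 1.** *Let $f$ satisfy Condition 1, and let $\alpha=1/\beta>1$ be constant.*

*(1) If $f$ is quadratic with Hessian $Q$, and $S$ is computed with $V=Q^{1/2}$, then*

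$$
f_k-f^*\le e^{2\sqrt S}\Big(\frac{2\alpha^2S}{k}\Big)^k(f_0-f^*),\qquad k\ge S. \tag{19}
$$

*(2) If $\kappa_*<7/5$, then, for any $x_0$ and $H_0\succ0$,*

$$
\limsup_{k\to\infty}(f_k-f^*)^{1/k}\le\alpha^2\big(e^{35\alpha(\kappa_*-1)^2}-1\big). \tag{20}
$$

*(3) If $f$ is twice continuously differentiable near $x^*$, the convergence is R-superlinear.*

**Proof of Corollary 1.** For (1), use (17) with $\kappa_V=1$ and the inequality $e^x-1\le2x$ on $[0,1]$.

For (2), choose coordinates and a neighborhood $U$ with $\kappa_U\le7/5$. By Theorem 1, the iterates lie in $U$ from some index on. Starting from that index, the proof of Theorem 2 applies with $\kappa_U$ in the definition of $S_k$. The global condition number enters only as a constant factor in the final use of (2). Take $k$-th roots, let $k\to\infty$, and then let $\kappa_U\to\kappa_*$.

For (3), take $V=\nabla^2f(x^*)^{1/2}$ and shrink $U$. This gives $\kappa_*=1$, so the right side of (20) is zero. □

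In contrast to (1), the factor in (20) does not involve $n$, and it tends to zero as $\kappa_*\to1$. The dimension and the initial conditioning affect only the cost $S$ of adjusting the metric. Estimate (19) has the form of the BFGS estimate in [4], with $n\ln^2(\alpha^2\mu)$ in place of $n\ln\mu$. We have not optimized the constants, and (20) is informative only for $\kappa_*$ near one. For $\alpha^2=2$, its right side is below one when $\kappa_*\le1.09$.

## 5. Necessity of Volume Preservation and Convergence on Quadratic Functions

Let $\alpha\ge1\ge\beta>0$ now be arbitrary constants, and let $f$ be a strongly convex quadratic function. By invariance, we may take $f(x)=\|x\|^2/2$. Then $g_k=x_k$, $y_k=s_k$ and $y_k\perp g_{k+1}$. Put

$$
\Lambda=\frac{\alpha^2}{\beta^2},\qquad z_k=\frac{\sigma_k}{\beta^2}=\frac{\Lambda+r_k}{1+r_k}\in[1,\Lambda],\qquad v_k=\frac{\|g_{k+1}\|}{\|y_k\|}.
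$$

The number $v_k$ is the tangent of the angle between $g_k$ and $s_k$, and

$$
\ell_k:=\frac{\Delta_{k+1}}{\Delta_k}=\frac{v_k^2}{1+v_k^2}. \tag{21}
$$

For $n=3$, we say that a pair $(A,g)$ has *parameters* $(b,d,m,v,\tau)$, with $b,d,m,v>0$ and $\tau\ge0$, if there is an orthonormal basis in which $g$ is a positive multiple of $e_1+ve_2$ and

$$
A=b\,(e_1+ve_2)(e_1+ve_2)^T+d\,e_2e_2^T+m\,(e_3+\tau e_2)(e_3+\tau e_2)^T. \tag{22}
$$

For $n=2$, we omit the last term and set $\tau=0$.

**Lemma 5.** *Let $n\in\{2,3\}$, and let $(A_k,g_k)$ have parameters $(b,d,m,v,\tau)$. Then $v_k=v$ and $r_k=bv^2/d$. The pair $(A_{k+1},g_{k+1})$ has parameters*

$$
\begin{gathered}
v'=\sqrt{v^2/z^2+\tau^2},\qquad b'=\frac{\alpha^2\beta^2d}{\sigma R^2},\qquad m'=\sigma b\sin^2\varphi+m\cos^2\varphi,\\
d'=\frac{\sigma bmR^2}{m'},\qquad \tau'=\frac{R\sin\varphi\cos\varphi\,|m-\sigma b|}{m'},
\end{gathered} \tag{23}
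$$

*where $R^2=1+v'^2$, $\cos\varphi=v/(zv')$ and $\sin\varphi=\tau/v'$. For $n=2$, the formulas are $v'=v/z$, $d'=\sigma bR^2$, and the same $b'$.*

**Proof of Lemma 5.** Scaling $x_k$ does not change the matrix update, so let $g=e_1+ve_2$. Since $Ae_1=bg$, we have $y=e_1$, $g_+=ve_2$ and $v_k=v$.

The three vectors in (22) are orthogonal with respect to $H$, with squared lengths $1/b$, $1/d$ and $1/m$. Therefore $a=1/b$, $r=bv^2/d$, and $C$ is the last term of (22). Formula (4) becomes

$$
A_+=\frac{\alpha^2\beta^2d}{\sigma}e_2e_2^T+\sigma b\Big(e_1+\frac vze_2\Big)\Big(e_1+\frac vze_2\Big)^T+m(e_3+\tau e_2)(e_3+\tau e_2)^T .
$$

Put $e=\cos\varphi\,e_1+\sin\varphi\,e_3$, and introduce the orthonormal basis

$$
e_1'=\frac{e_2-v'e}{R},\qquad e_2'=\frac{v'e_2+e}{R},\qquad e_3'=-\sin\varphi\,e_1+\cos\varphi\,e_3 .
$$

In this basis,

$$
e_2=\frac{e_1'+v'e_2'}{R},\quad e_1+\frac vze_2=R\cos\varphi\,e_2'-\sin\varphi\,e_3',\quad e_3+\tau e_2=R\sin\varphi\,e_2'+\cos\varphi\,e_3' .
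$$

The first term of $A_+$ gives $b'$. The other two terms form a matrix on the span of $e_2',e_3'$. Its last diagonal entry is $m'$, its off-diagonal entry is $R\sin\varphi\cos\varphi\,(m-\sigma b)$, and its determinant is $\sigma bmR^2$. Changing the sign of $e_3'$ if necessary and comparing with (22), we obtain (23). For $n=2$, the same calculation applies with $\varphi=0$. □

**Theorem 3.** *Let $n\ge3$, and let $\alpha\ge1\ge\beta>0$ be constants with $\alpha\beta\ne1$. There are a strongly convex quadratic function, a point $x_0\ne x^*$ and a number $\lambda\in(0,1)$ such that Algorithm 1 with $H_0=I$ gives*

$$
f_k-f^*=\lambda^{2k}(f_0-f^*),\qquad k=0,1,\dots
$$

**Proof of Theorem 3.** First let $n=3$. We construct parameters that (23) reproduces up to a scaling of the matrix.

Put $q=(\alpha\beta)^{2/3}\ne1$ and $\bar z=\alpha/\beta>1$. Since $1/\bar z\le\alpha\beta\le\bar z$, the numbers $1$, $q$ and $1/q$ lie in $(1/\bar z,\bar z)$. Hence

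$$
|q-1|<\bar z-1/\bar z,\qquad |1-1/q|<\bar z-1/\bar z. \tag{24}
$$

Consider the equation

$$
\beta^2z\,\frac{\Lambda-z}{z-1}=\frac{(q-1)^2}{(z-1/z)^2}. \tag{25}
$$

At $z=\bar z$, the left side is $\alpha^2\ge1$, while the right side is less than one by (24). At $z=\Lambda=\bar z^2$, the left side is zero and the right side is positive. Thus (25) has a root $z\in(\bar z,\Lambda)$. Define

$$
\begin{gathered}
\lambda=\frac{|1-1/q|}{z-1/z},\qquad v=\frac{\lambda}{\sqrt{1-\lambda^2}},\qquad \tau=v\sqrt{1-z^{-2}},\\
b=1,\qquad d=\frac{\beta^2z(1+v^2)}{q^2},\qquad m=\frac{\beta^2z(1-z^{-2})}{q-z^{-2}} .
\end{gathered}
$$

Here $0<\lambda<1$ by (24), and $m>0$ because $q>1/z$. Let $(A_0,g_0)$ have these parameters. By (25),

$$
r_0=\frac{v^2}{d}=\frac{q^2\lambda^2}{\beta^2z}=\frac{\Lambda-z}{z-1}.
$$

Therefore $z_0=z$ and $\sigma=\beta^2z$. Substitution in (23) gives $v'=v$, $\cos\varphi=1/z$, and

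$$
b'=\frac{q^3d}{\sigma R^2}=q,\qquad m'=\sigma(1-z^{-2})+mz^{-2}=qm,\qquad d'=\frac{\sigma R^2}{q}=qd .
$$

Moreover, $m-\sigma=m(1-q)/(1-z^{-2})$, so

$$
\tau'=R\lambda\sin\varphi=v\sin\varphi=\tau .
$$

The new parameters are $(qb,qd,qm,v,\tau)$. A common scaling of $b,d,m$ does not affect $r$ or $z$. By induction, $v_k=v$ for all $k$, and (21) gives $\ell_k=\lambda^2$.

For $n>3$, extend $H_0$ block-diagonally and extend $x_0$ by zeros. Finally, the change of variables $\hat x=H_0^{-1/2}x$ makes the initial matrix equal to $I$. □

The next theorem limits the possible speed in every dimension and shows why three variables were needed above.

**Theorem 4.** *Let $f$ be a strongly convex quadratic function, let $\alpha\ge1\ge\beta>0$ be constants, and suppose that $x_1\ne x^*$. Then Algorithm 1 never stops, and*

$$
f_k-f^*\ge\ell_0^{\,k}\,(\beta/\alpha)^{2k(k-1)}(f_0-f^*). \tag{26}
$$

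*If $n=2$ and $\alpha>\beta$, the convergence is Q-superlinear and*

$$
\lim_{k\to\infty}(f_k-f^*)^{1/k^2}=\beta^2/\alpha^2. \tag{27}
$$

**Proof of Theorem 4.** Suppose $v_k>0$, and put $e_1=y_k/\|y_k\|$, $e_2=g_{k+1}/\|g_{k+1}\|$. By (4), the matrix

$$
C_k+\frac{\sigma_k}{a_k}h_kh_k^T=A_{k+1}-\frac{g_{k+1}g_{k+1}^T}{a_{k+1}}
$$

annihilates $H_{k+1}g_{k+1}$. Both terms on the left are positive semidefinite. Hence $s_{k+1}$ is orthogonal to $h_k$, which is a multiple of $e_1+(v_k/z_k)e_2$.

Write $s_{k+1}$ as a positive multiple of $e_2+\xi$, where $\xi\perp e_2$. Then $\langle\xi,e_1\rangle=-v_k/z_k$, and

$$
v_{k+1}=\|\xi\|\ge v_k/z_k\ge v_k/\Lambda .
$$

Thus the algorithm does not stop, and $\ell_k\ge\ell_0\Lambda^{-2k}$ by (21). Multiplying these inequalities gives (26).

Now let $n=2$ and $\Lambda>1$. Here $C_k=0$, so every pair $(A_k,g_k)$ has the form (22). Lemma 5 gives

$$
v_{k+1}=v_k/z_k,\qquad r_kr_{k+1}=\Lambda\ell_{k+1}^2 .
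$$

Consequently, $r_{k+2}/r_k=(\ell_{k+2}/\ell_{k+1})^2\le1$. The sequence $r_k$ is therefore bounded, and $\inf_kz_k>1$. It follows that $v_k\to0$ and $\limsup\ell_{k+1}/\ell_k<1$. Then $r_k\to0$ and $z_k\to\Lambda$. Hence $\ln\ell_k\sim-2k\ln\Lambda$, and summation gives (27). □

**Corollary 2.** *Let $n\ge3$, and let $\alpha\ge1\ge\beta>0$ be constants. Algorithm 1 terminates or converges Q-superlinearly for every function satisfying Conditions 1 and 2, every $x_0$ and every $H_0\succ0$ if and only if $\alpha=1/\beta>1$.*

**Proof of Corollary 2.** Sufficiency follows from Theorem 1. The case $\alpha\beta\neq1$ is excluded by Theorem 3. The remaining case $\alpha=\beta=1$ is excluded by (26), applied to any quadratic problem with $x_1\neq x^*$. □

## 6. Conclusions

With exact one-dimensional search, the second correction of the metric matrix can change the type of convergence of RSM. If each contraction coefficient is reciprocal to the next dilation coefficient, as in (9), the method converges globally and Q-superlinearly under Conditions 1 and 2. It needs no secant equation, no restarts and no growth of the coefficients. By Theorem 4, this behavior is also not a consequence of finite termination on quadratic functions.

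In three or more variables, no other constant choice has this guarantee. This includes the r-algorithm and all constant parameters with $\alpha\beta>1$. For the constant volume-preserving choice, the asymptotic convergence factor is independent of the dimension when the local irreducible condition number is close to one.

Several questions remain. For functions without second derivatives and with $\kappa_*$ far from one, we have proved convergence but no rate. In that range, the linear estimate of [12] for $\alpha\beta>1$ is not superseded. For quadratic functions with $n\ge3$, a gap remains between (19) and (26). Inexact search and non-smooth functions are not covered, and no computational comparison has been made.
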